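# Directed Cycles Limit Transferability: A Sharp $N^{3/2}$ Law for Diffusion Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built from Laplace transform filters transfer between graphs whose heat flows stay close at all times. We determine how accurately the weights of two graphs must agree to guarantee this. Suppose the weights at $m$ of the $N$ nodes of a directed graph change by factors of at most $e^{\pm\varepsilon}$. We prove that the heat flow changes by $O(m\sqrt N\,\varepsilon)$ at every node and every time, whatever the weights, spectrum or mixing time, and that this order is attained. Perturbing all nodes thus costs $N^{3/2}\varepsilon$ in the worst case. For undirected graphs we prove that the cost is $N\varepsilon$. This extends the classical entrywise perturbation bound for stationary distributions of Markov chains to all times, and shows that its exponent must change. We also find the worst-case transferability error, up to absolute constants, of exponential filters and of resolvent filters of every order.

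## 1 Introduction

A graph neural network is useful on new data only if similar graphs receive similar embeddings. A theory of such *transferability* has two tasks. It must show that networks are continuous in some distance between graphs, and it must say when that distance is small.

Much of the literature compares graphs through a common ambient object (Levie et al., 2019; Ruiz et al., 2020). Anonymous (n.d.) instead uses the diffusion distance
$$d(G,\tilde G)=\sup_{t\ge0}\|e^{-tL}-e^{-t\tilde L}\|,$$
which goes back to Hammond et al. (2013). That work shows that networks with Laplace transform filters are Lipschitz in this distance, and Koke et al. (2026) develop the approach further. The framework admits directed graphs and weights on widely separated scales.

The second task has remained open in this generality. The distance $d$ is unchanged when both Laplacians are multiplied by the same number, so smallness of $\|L-\tilde L\|$ cannot control it. The natural hypothesis is that the weights agree to some *relative* accuracy. Under this hypothesis the limit $t\to\infty$ is understood: the stationary distribution moves by $O(N\varepsilon)$ (O'Cinneide, 1993). For finite times on directed graphs, the bounds known to us involve $t\|L\|$, a mixing time, or a departure from normality. None of these is bounded in terms of $N$.

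**Contributions:** We solve this problem up to absolute constants. If $m$ nodes are perturbed with relative accuracy $\varepsilon$, the worst-case errors have the following orders, until they saturate at order one.

| Graphs | Quantity | Worst-case order |
|---|---|---|
| undirected | diffusion distance | $m\varepsilon$ |
| directed | diffusion distance, exponential filters | $m\varepsilon\sqrt N$ |
| directed | normalized resolvent filters of order $k$ | $m\varepsilon\min\{\sqrt N,k^{1/4}\}$ |

The upper bounds extend to all Laplace transform filters and to entire networks. For graphs with different edges or nodes, we show that diffusion distance equals a distance between resolvents up to a factor of order $N$. This factor is also optimal.

**Caveat:** We measure the largest error at any node, whereas Anonymous (n.d.) uses a weighted Euclidean norm. Directed heat flows are contractions in the former norm, but can be arbitrarily large in the latter. Our results are worst-case statements, and we have not optimized numerical constants.

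## 2 Background: Diffusion and Filters on Directed Graphs

### 2.1 Graphs and their Heat Flows

**Laplacians:** A graph $G$ has $N$ nodes, edge weights $A_{xy}\ge0$ for $x\neq y$, and node weights $\mu_x>0$. It is undirected if $A$ is symmetric. In terms of the *rates* $q_{xy}=A_{xy}/\mu_x$, the in-degree Laplacian $L=M^{-1}(D-A)$ acts by
$$(Lf)(x)=\sum_y q_{xy}\,(f(x)-f(y)).$$

**Heat flows and resolvents:** We write
$$P_t=e^{-tL},\qquad \Pi_\lambda=\lambda(\lambda+L)^{-1}=\int_0^\infty\lambda e^{-\lambda t}P_t\,dt .$$
These are commuting stochastic matrices, and $L\Pi_\lambda=\lambda(I-\Pi_\lambda)$. The flow $P_t$ is the transition function of the Markov chain $(Y_t)$ that jumps from $x$ to $y$ at rate $q_{xy}$. Every time-homogeneous chain on $N$ states in continuous time arises this way.

**Norms:** For signals and matrices we use
$$\|f\|=\max_x|f(x)|,\qquad \|T\|=\max_x\sum_y|T_{xy}|.$$
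Thus $d(G,\tilde G)$ is twice the largest total variation distance between the two chains, over all common starting nodes and all times.

### 2.2 Filters and Networks

Following Anonymous (n.d.), a *Laplace transform filter* is a function $\psi(z)=\int_0^\infty e^{-tz}\hat\psi(dt)$, where $\hat\psi$ is a real measure of finite total variation $\|\hat\psi\|_1$. Then $\psi(L)=\int P_t\,\hat\psi(dt)$, and so $\|\psi(L)\|\le\|\hat\psi\|_1$. Up to scaling, the resolvent and exponential filters of that work are
$$r_k(z)=(1+z/k)^{-k},\qquad r_\infty(z)=e^{-z}.$$

A $K$-layer network $\Phi(L,X)=X^K$ starts from $X^0=X$ and updates
$$X^j=\rho\Big(\sum_i\psi_i(L)X^{j-1}W_i^j+B^j\Big).$$
The activation $\rho$ acts entrywise, is 1-Lipschitz and vanishes at zero. Feature and bias matrices are measured by the largest Euclidean norm of a row, and weight matrices by the spectral norm.

## 3 When are Directed Graphs Similar? A Sharp Answer

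### 3.1 Relative Distortion of Weights

**Definition 3.1.** Let $G,\tilde G$ have the same nodes and the same edges. Their **distortion** at a node $u$ and their **total distortion** are
$$\varepsilon_u=\max_{y:\,q_{uy}>0}\Big|\log\frac{\tilde q_{uy}}{q_{uy}}\Big|,\qquad \mathcal R(G,\tilde G)=\sum_u\varepsilon_u .$$
An empty maximum is zero.

This covers changes of both edge weights and node weights. Our main result is proved in Appendices B–D.

**Theorem 3.2.** *For any two such graphs on $N$ nodes,*
$$d(G,\tilde G)\le240\sqrt N\;\mathcal R(G,\tilde G).$$
*If both graphs are undirected, then $d(G,\tilde G)\le13\,\mathcal R(G,\tilde G)$.*

No connectivity is assumed. For example, rounding all weights of any directed graph to $b$ significant binary digits changes its heat flow by $O(N^{3/2}2^{-b})$ at all times. Section 5 shows that both bounds have the optimal order.

### 3.2 The Origin of the Square Root

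The proof passes through the sensitivity of the flow to a common rescaling of all rates,
$$\Theta(L)=\sup_{t>0}\,t\|Le^{-tL}\|.$$

**Theorem 3.3.** *Every graph on $N$ nodes satisfies $\Theta(L)\le46N$.*

We compare $\Theta$ with the sensitivity to a single node. A **one-node perturbation** at $u$ is a matrix of the form
$$(\dot Lf)(x)=\mathbb 1_{x=u}\sum_y\theta_y\,q_{uy}\,(f(u)-f(y)),\qquad|\theta_y|\le1 .$$
A dot will denote the derivative of a function of $L$ in this direction.

**Theorem 3.4.** *For every graph and every one-node perturbation,*
$$\sup_{t\ge0}\|\dot P_t\|\le20+32\sqrt{\Theta(L)} .$$

Informally, $\Theta$ counts how often a signal can oscillate before it is averaged out. Theorem 3.3 limits this number to order $N$. Theorem 3.4 says that the influence of one node accumulates only like its square root.

### 3.3 Graphs with Different Edges or Nodes

Edge deletion and coarse-graining fall outside Definition 3.1. In these cases Theorem 3.3 reduces diffusion similarity to a comparison of resolvents (Appendix E).

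**Theorem 3.5.** *Let $G,\tilde G$ have at most $N$ nodes each, and let $J$ be any linear map from signals on $G$ to signals on $\tilde G$. For $\lambda,t>0$, put $C_{\lambda,t}=2(\lambda t+184N)^2/(\lambda t)$.*

- *In the monodirectional setting, $\|JP_t-\tilde P_tJ\|\le C_{\lambda,t}\|J\Pi_\lambda-\tilde\Pi_\lambda J\|$.*
- *In the bidirectional setting, assume $J\tilde J=I$ and $\|J\|,\|\tilde J\|\le1$. Then $\|P_t-\tilde J\tilde P_tJ\|\le C_{\lambda,t}\|\Pi_\lambda-\tilde J\tilde\Pi_\lambda J\|$.*

*In particular,*
$$\sup_\lambda\|J\Pi_\lambda-\tilde\Pi_\lambda J\|\le\sup_t\|JP_t-\tilde P_tJ\|\le1472\,N\sup_\lambda\|J\Pi_\lambda-\tilde\Pi_\lambda J\|. \tag{1}$$
*The order $N$ is optimal both in (1) and in Theorem 3.3.*

The bidirectional assumptions hold when $J$ averages over clusters and $\tilde J$ copies cluster values back to the nodes.

## 4 Establishing Transferability from the Weights Alone

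### 4.1 Single Filters

A filter that averages over a broad range of diffusion times cannot detect fast oscillations. To quantify this for a nonzero filter, set
$$\kappa(\psi)=1+\frac{\int_0^\infty t\,|\hat\psi'(t)|\,dt}{\|\hat\psi\|_1}$$
if $\hat\psi$ has a density that is locally absolutely continuous on $(0,\infty)$. Otherwise set $\kappa(\psi)=\infty$. The next two results are proved in Appendix F.

**Theorem 4.1.** *Every Laplace transform filter satisfies*
$$\|\psi(L)-\psi(\tilde L)\|\le240\,\|\hat\psi\|_1\sqrt{\min\{N,\kappa(\psi)\}}\;\mathcal R(G,\tilde G).$$
*For the resolvent filters, $\|\hat r_k\|_1=1$ and $\kappa(r_k)\le3\sqrt k$.*

### 4.2 Entire Networks

**Theorem 4.2.** *Assume $\|\hat\psi_i\|_1\le1$ and $\kappa(\psi_i)\le\kappa\le\infty$ for all $i$. In each layer, assume $\sum_i\|W_i^j\|\le W$ with $W\ge1$, and $\|B^j\|\le B$. Then*
$$\|\Phi(L,X)-\Phi(\tilde L,X)\|\le240\,KW^K(\|X\|+KB)\sqrt{\min\{N,\kappa\}}\;\mathcal R(G,\tilde G).$$

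The bound holds at every node, and evaluating it requires no spectral information about either graph.

## 5 Example Settings and Optimality of the Bounds

Consider pairs of $N$-node graphs whose distortion is at most $\varepsilon$ at $m$ nodes and zero elsewhere. Let $\omega_k(N,m,\varepsilon)$ be the supremum of $\|r_k(L)-r_k(\tilde L)\|$ over these pairs. Time can be absorbed into the rates, so $\omega_\infty$ is also the supremum of $d(G,\tilde G)$.

**Theorem 5.1.** *Let $N\ge2$, $1\le m\le N$, $\varepsilon>0$ and $k\in\{1,2,\dots,\infty\}$. Up to absolute constants,*
$$\omega_k(N,m,\varepsilon)\asymp\min\Big\{1,\ m\varepsilon\min\{\sqrt N,k^{1/4}\}\Big\}.$$
*Over undirected pairs, the supremum of $d(G,\tilde G)$ is of order $\min\{1,m\varepsilon\}$.*

The proof in Appendix G combines two mechanisms, which we describe informally here.

**A cycle with one heavy node:** Take a directed cycle of about $n$ nodes, one of which has weight $\sqrt n$. A signal survives about $n$ revolutions. Changing the rate at the heavy node by a fraction $\delta$ shifts each revolution by time $\delta\sqrt n$. The accumulated shift is a fraction $\delta\sqrt n$ of the period.

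**An amplifier:** The heavy node can be replaced by $m$ nodes whose rates determine its effective rate through their product. Distortions of size $\varepsilon$ then produce $\delta=m\varepsilon$.

These lower bounds also hold for one-layer ReLU networks, because $\psi(L)f$ is the difference of the two channels $\rho(\pm\psi(L)f)$.

## 6 Conclusion

Relative agreement of weights guarantees diffusion similarity on every directed graph. The accuracy needed in the worst case is of order $N^{-3/2}$, compared with $N^{-1}$ for undirected graphs and for stationary distributions. The two standard families of Laplace transform filters differ in this respect. Exponential filters can amplify a change at one node by a factor of order $\sqrt N$, while resolvent filters of fixed order amplify it by a bounded factor.

## References

D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 3, 1987.

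Anonymous. Laplace-Transform-Filters render spectral graph neural networks transferable. Manuscript under double-blind review, n.d.

N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 10, 1946.

F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 68, 2020.

D. K. Hammond, Y. Gur and C. R. Johnson. Graph diffusion distance: A difference measure for weighted graphs based on the graph Laplacian exponential kernel. *IEEE GlobalSIP*, 2013.

J. J. Hopfield. Kinetic proofreading: A new mechanism for reducing errors in biosynthetic processes requiring high specificity. *PNAS*, 71, 1974.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.

C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026.

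C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein and D. Cremers. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315, 2026.

R. Levie, M. Bronstein and G. Kutyniok. Transferability of spectral graph convolutional neural networks. arXiv:1907.12972, 2019.

A. Yu. Mitrophanov. Stability and exponential convergence of continuous-time Markov chains. *J. Appl. Probab.*, 40, 2003.

J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. *Combin. Probab. Comput.*, 26, 2017.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65, 1993.

J. A. Owen, T. R. Gingrich and J. M. Horowitz. Universal thermodynamic bounds on nonequilibrium response with biochemical applications. *Phys. Rev. X*, 10, 2020.

J. A. Owen and J. M. Horowitz. Size limits the sensitivity of kinetic schemes. *Nat. Commun.*, 14, 2023.

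L. Ruiz, L. Chamon and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.

E. Solan and N. Vieille. Perturbed Markov chains. *J. Appl. Probab.*, 40, 2003.

E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 36, 2015.

J. Xue and Q. Ye. Entrywise relative perturbation bounds for exponentials of essentially non-negative matrices. *Numer. Math.*, 110, 2008.

## A Further Discussion of Earlier Work

**Diffusion-based transferability (Anonymous, n.d.; Koke, 2026; Koke et al., 2026):** These works bound network errors by differences of heat flows, and establish convergence when weights within clusters diverge. Theorem H.14 of Anonymous (n.d.) passes from resolvents to filters with a constant that depends on departures from normality. Theorem 3.5 removes this dependence. The layerwise argument for Theorem 4.2 is taken from that work.

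**Relative perturbations of networks (Gama et al., 2020):** This work treats relative perturbations of symmetric shift operators by spectral methods. Those methods rely on orthogonal eigenvectors, which directed Laplacians generally lack.

**Stationary distributions (O'Cinneide, 1993):** This is the closest predecessor of Theorem 3.2. Solan and Vieille (2003) and Thiede et al. (2015) give further entrywise bounds. Owen et al. (2020) bound the stationary response to one rate by a constant, and Owen and Horowitz (2023) bound the response by the number of perturbed states. Our results show that bounds of these orders hold at all times, in total variation, for reversible chains. For general chains they fail by a factor of order exactly $\sqrt N$.

**Transient distributions (Mitrophanov, 2003; Xue and Ye, 2008):** The former gives bounds that are uniform in time but depend on the rate of convergence to equilibrium. The latter controls relative errors of individual entries, with a condition number that grows with time.

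**Ideas used below:** Theorem 3.3 is an operator-norm counterpart of the eigenvalue sector of Dmitriev and Dynkin (1946). Aldous and Shepp (1987) and Norris et al. (2017) prove related limits on the precision of hitting times. Appendix C uses a discrete form of Tanaka's formula and the classical monotonicity of Lorenz curves in convex order. Appendix E follows the usual route from resolvents to analytic semigroups (Kato, 1976). The amplifier is a kinetic proofreading ladder (Hopfield, 1974).

## B Proof of Theorem 3.3

We will twice use the following observation, which follows by iteration. If $F:(0,\infty)\to[0,\infty)$ is bounded near zero, then
$$F(2t)\le c+\tfrac12F(t)\ \text{ for all }t>0\quad\Longrightarrow\quad F\le2c. \tag{2}$$

**Lemma B.1.** *For all $\lambda,t>0$, we have $\|P_t(I-\Pi_\lambda)\|\le2\sqrt{N/(\lambda t)}$.*

*Proof.* Write $\Pi=\Pi_\lambda$ and $\Gamma v(x)=\sum_yq_{xy}(v(y)-v(x))^2$. Let $T,T'$ be exponential times of rate $\lambda$, independent of each other and of the chain.

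Erasing the loops of the trajectory up to time $T$ leaves a path from $Y_0$ to $Y_T$ that uses fewer than $N$ of the original jumps. By Cauchy–Schwarz, every real signal $v$ satisfies
$$(v(Y_T)-v(Y_0))^2\le N\sum_{0<s\le T}(v(Y_s)-v(Y_{s-}))^2 .$$
As a function of the starting node, the sum has expectation $\int_0^\infty e^{-\lambda s}P_s\Gamma v\,ds$. Jensen's inequality therefore gives the pointwise bound
$$((I-\Pi)v)^2\le\frac N\lambda\,\Pi\,\Gamma v. \tag{3}$$

Let $\|f\|\le1$. Direct differentiation gives $\partial_sP_s[(P_{\tau-s}f)^2]=P_s\Gamma(P_{\tau-s}f)$. Hence, for every $\tau>0$,
$$\int_0^\tau P_s\Gamma(P_{\tau-s}f)\,ds\le1. \tag{4}$$

For $s\in[0,t]$, apply (3) to $v=\Pi P_{t-s}f=\mathbb E\,P_{t-s+T'}f$. Jensen's inequality for $P_s$ and the convexity of $\Gamma$ yield
$$(P_t(I-\Pi)\Pi f)^2\le P_s\big[((I-\Pi)v)^2\big]\le\frac N\lambda\,\mathbb E\,P_{s+T}\Gamma(P_{t-s+T'}f).$$
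Average over $s\in[0,t]$ and use (4) with $\tau=t+T+T'$. This shows
$$\|P_t(I-\Pi_\lambda)\Pi_\lambda\|\le\sqrt{N/(\lambda t)} .$$

Finally, $\lambda\,\partial_\lambda\Pi_\lambda=(I-\Pi_\lambda)\Pi_\lambda$, and $\Pi_\lambda\to I$ as $\lambda\to\infty$. Therefore
$$\|P_t(I-\Pi_\lambda)\|\le\int_\lambda^\infty\sqrt{\frac N{\sigma t}}\,\frac{d\sigma}\sigma=2\sqrt{\frac N{\lambda t}}.\qquad\square$$

*Proof of Theorem 3.3.* Splitting $I=\Pi_\lambda+(I-\Pi_\lambda)$ gives
$$LP_{2t}=\lambda P_{2t}(I-\Pi_\lambda)+LP_t\cdot P_t(I-\Pi_\lambda).$$
Put $F(t)=t\|LP_t\|$ and choose $\lambda=64N/t$. By Lemma B.1,
$$F(2t)\le2\sqrt{128}\,N+\tfrac12F(t)\le23N+\tfrac12F(t).$$
Now apply (2). $\square$

## C Proof of Theorem 3.4 and of Theorem 3.2 for Directed Graphs

Fix a node $u$ and a one-node perturbation $\dot L$ at $u$. For a real signal $g$, put $w=|g-g(u)|$ and $\sigma=\operatorname{sgn}(g-g(u))$, with $\operatorname{sgn}0=0$. Then, pointwise,
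$$|\dot Lg|\le\sigma\,Lg-Lw. \tag{5}$$
Indeed, at a node $x$ the right side equals
$$\sum_yq_{xy}\big[w(y)-w(x)-\sigma(x)(g(y)-g(x))\big].$$
This is nonnegative by convexity of the absolute value. At $x=u$ it equals $\sum_yq_{uy}|g(y)-g(u)|$.

### C.1 The Influence of One Node

**Lemma C.1.** *Let $\|f\|\le1$ and $V=\int_0^t|\partial_sP_sf(u)|\,ds$. Then $\|\dot P_tf\|\le6+4\sqrt V$.*

*Proof.* Start the chain at an arbitrary node $x$. Put $g_s=P_{t-s}f$, $b_s=g_s(u)$ and $Z_s=g_s(Y_s)$. Then $Z$ is a martingale with values in $[-1,1]$, and the deterministic curve $b$ has total variation $V$.

Let $w_s,\sigma_s$ be associated with $g_s$ as in (5). For almost every $s$ we have $\partial_sw_s=\sigma_s(Lg_s-b_s')$, and so
$$\frac d{ds}P_sw_s(x)=P_s(\sigma_sLg_s-Lw_s)(x)-h_sb_s',\qquad h_s:=\mathbb E\operatorname{sgn}(Z_s-b_s).$$
Combine this with (5), the bound $0\le w_s\le2$, and Duhamel's formula $\dot P_t=-\int_0^tP_s\dot LP_{t-s}\,ds$. We obtain
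$$|\dot P_tf(x)|\le2+\int_0^th_sb_s'\,ds. \tag{6}$$
The integral is trivially at most $V$. To reach $\sqrt V$, we approximate the law of $Z_s$ by a few points that move little with $s$.

Let $\xi_s$ be the nondecreasing quantile function of $Z_s$. For $\alpha\in[0,1]$, set
$$\Lambda_s(\alpha)=\int_0^\alpha\xi_s(\beta)\,d\beta=\max_{|c|\le1}\big\{\alpha c-\mathbb E(c-Z_s)_+\big\}.$$
The maximum is attained at an $\alpha$-quantile. The second expression shows that $\Lambda_s(\alpha)$ is Lipschitz in $s$. It is also nonincreasing in $s$, because $Z$ is a martingale.

We have $|\Lambda_s(\alpha)|\le\alpha$ and $|\Lambda_s(1)-\Lambda_s(\alpha)|\le1-\alpha$, while $\Lambda_s(1)=\mathbb EZ_s$ is constant. Thus $s\mapsto\Lambda_s(\alpha)$ has total variation at most $2\min\{\alpha,1-\alpha\}\le1$.

For an integer $n\ge1$, define the block averages
$$c_j(s)=n\big[\Lambda_s(j/n)-\Lambda_s((j-1)/n)\big],\qquad j=1,\dots,n.$$
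Each $c_j$ takes values in $[-1,1]$ and has total variation at most $2n$.

The function $\alpha\mapsto\operatorname{sgn}(\xi_s(\alpha)-b_s)$ is monotone, has integral $h_s$, and increases by at most 2. Its minimum and maximum on the $j$-th block enclose $\operatorname{sgn}(c_j(s)-b_s)$. Hence
$$\Big|h_s-\frac1n\sum_{j=1}^n\operatorname{sgn}(c_j(s)-b_s)\Big|\le\frac2n .$$
For each $j$, the chain rule gives
$$\int_0^t\operatorname{sgn}(c_j-b)\,b'\,ds=\int_0^t\operatorname{sgn}(c_j-b)\,c_j'\,ds-\big[\,|c_j-b|\,\big]_0^t\le2n+2 .$$
The right side of (6) is therefore at most $4+2n+2V/n$. Take $n=\lfloor\sqrt V\rfloor+1$. $\square$

**Lemma C.2.** *For all $\lambda,t>0$,*
$$\|\dot\Pi_\lambda\|\le2,\qquad\|\dot P_t\Pi_\lambda+P_t\dot\Pi_\lambda\|\le8+4\sqrt{2\lambda t}.$$

*Proof.* Let $\|f\|\le1$ and $g=\Pi f$, so that $Lg=\lambda(f-g)$. Since $\dot\Pi=-\lambda^{-1}\Pi\dot L\Pi$, inequality (5) gives
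$$|\dot\Pi f|\le\Pi[\sigma(f-g)]-(I-\Pi)w=\Pi[\sigma(f-g(u))]-w\le2 .$$
Also $\|g\|\le1$ and $\|Lg\|\le2\lambda$. So Lemma C.1 applies to $g$ with $V\le2\lambda t$, which proves the second bound. $\square$

### C.2 Removing the Resolvent

*Proof of Theorem 3.4.* If $\Theta=0$, then $L=\dot L=0$. Otherwise fix $t>0$ and put $\lambda=4\Theta/t$. The matrix
$$H=P_t(I-\Pi)=\lambda^{-1}LP_t\Pi$$
has norm at most $1/4$. Differentiate the identity $P_{2t}=P_{2t}\Pi+P_t(I-\Pi)P_t$ in the direction $\dot L$, keeping $\lambda$ fixed:
$$\dot P_{2t}=(\dot P_{2t}\Pi+P_{2t}\dot\Pi)-P_t\dot\Pi P_t+\dot P_tH+H\dot P_t .$$
Lemma C.2 now gives
$$\|\dot P_{2t}\|\le10+16\sqrt\Theta+\tfrac12\|\dot P_t\|.$$
Apply (2). $\square$

### C.3 From Derivatives to Finite Distortions

Join $G$ to $\tilde G$ by the graphs with rates $q_{xy}^{1-\tau}\tilde q_{xy}^{\,\tau}$, for $0\le\tau\le1$. At each $\tau$, the derivative of the Laplacian is $\sum_u\varepsilon_u\dot L_u$, where $\dot L_u$ is a one-node perturbation of the current graph at $u$. Consequently, a bound $c$ on all one-node derivatives of a matrix function integrates to a bound $c\,\mathcal R(G,\tilde G)$ on its total change.

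By Theorems 3.3 and 3.4,
$$\|\dot P_t\|\le20+32\sqrt{46N}\le240\sqrt N .$$
This proves the first claim of Theorem 3.2. In the same way, Lemma C.2 gives
$$\|P_t\Pi_\lambda-\tilde P_t\tilde\Pi_\lambda\|\le\big(8+4\sqrt{2\lambda t}\big)\,\mathcal R(G,\tilde G). \tag{7}$$

## D Proof of Theorem 3.2 for Undirected Graphs

If $G$ and $\tilde G$ are undirected, so is every graph on the path of Appendix C.3, since we may interpolate $A$ and $\mu$ geometrically. It therefore suffices to prove $\|\dot P_t\|\le13$ at an undirected graph, for an arbitrary one-node perturbation at $u$.

Put $a(s)=P_s(u,u)$. By the spectral theorem, $a$ is nonincreasing. We extend all functions of time by zero to negative times, and write $*$ for convolution in time.

**Renewal at $u$:** Let $T$ be the hitting time of $u$, and define
$$\nu=\sum_yq_{uy}\operatorname{Law}_y(T),\qquad\nu_\theta=\sum_y\theta_yq_{uy}\operatorname{Law}_y(T).$$
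Put $\bar\nu(s)=\nu((s,\infty))$ and $\gamma=\delta_0+\bar\nu(s)\,ds$. Let $\|f\|\le1$ and $\varphi(s)=P_sf(u)$. Decomposing at the last departure from $u$ gives
$$\varphi=a*\gamma_f,\qquad\gamma_f=f(u)\delta_0+\sum_yq_{uy}\,\mathbb E_y[f(Y_s);T>s]\,ds .$$
Here $|\gamma_f|\le\gamma$. The choice $f=1$ shows that $a*\gamma=1$ on $[0,\infty)$.

Decomposing $P_sf(y)$ at the first visit to $u$ gives
$$(\dot LP_sf)(u)=\int(\varphi(s)-\varphi(s-\tau))\,\nu_\theta(d\tau)+e(s),\qquad|e|\le\bar\nu .$$
Put $a_2=a*a$ and $H(s)=\int(a_2(s)-a_2(s-\tau))\,\nu_\theta(d\tau)$. Duhamel's formula becomes
$$-\dot P_tf(u)=(H*\gamma_f)(t)+(a*e)(t),\qquad|a*e|\le1. \tag{8}$$

**Bounding $H$:** The function
$$a_2(s)/s=\int_0^1a(s\alpha)\,a(s(1-\alpha))\,d\alpha$$
is nonincreasing. Hence
$$a_2'(s)\le\frac{a_2(s)}s,\qquad a_2(s)-a_2(s-\tau)\le\min\{\tau,s\}\,\frac{a_2(s)}s .$$
Differentiating $(a_2*\gamma)(s)=\int_0^sa$ gives
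$$a_2'(s)+\int(a_2(s)-a_2(s-\tau))\,\nu(d\tau)=a(s)\ge0 .$$
So the integral of the negative part of this integrand is at most the integral of its positive part plus $a_2'(s)$. Since $|\nu_\theta|\le\nu$ and $\gamma([0,s])=1+\int\min\{\tau,s\}\,\nu(d\tau)$, we conclude that
$$|H(s)|\le2\gamma([0,s])\,a_2(s)/s .$$

Monotonicity of $a$ and the identity $a*\gamma=1$ give
$$a_2(s)\le2a(s/2)\int_0^{s/2}a,\qquad\gamma([0,s])\int_0^{s/2}a\le\int_0^{3s/2}a*\gamma=\frac{3s}2 .$$
Thus $|H(s)|\le6a(s/2)$.

**Conclusion:** Because $\bar\nu$ is nonincreasing,
$$\int_{[0,t]}a\Big(\frac{t-s}2\Big)\gamma(ds)=a(t/2)+2\int_0^{t/2}a(t/2-s)\,\bar\nu(2s)\,ds\le2\,(a*\gamma)(t/2)=2 .$$
Now (8) gives $|\dot P_tf(u)|\le13$. For any other node $x$, we have $P_s(x,u)=\mathbb E_x[a(s-T);T\le s]$. Hence
$$\dot P_tf(x)=\mathbb E_x[\dot P_{t-T}f(u);T\le t],$$
and the same bound holds at $x$. $\square$

## E Proof of Theorem 3.5

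**The monodirectional bound:** Put $E=J\Pi-\tilde\Pi J$ and $\beta=\lambda+184N/t$. By Theorem 3.3 and the semigroup property,
$$\|(\lambda+L)^jP_s\|\le\beta^j\qquad\text{for }j=1,2\text{ and }s\ge t/2 .$$
The same holds for $\tilde L$. Since $(\lambda+\tilde L)E(\lambda+L)=\lambda(\tilde LJ-JL)$, we have
$$\lambda(JP_t-\tilde P_tJ)=\int_0^t\tilde P_{t-s}(\lambda+\tilde L)E(\lambda+L)P_s\,ds .$$
Integration by parts turns the integral over $[t/2,t]$ into
$$\big[\tilde P_{t-s}E(\lambda+L)P_s\big]_{t/2}^t+\int_{t/2}^t\tilde P_{t-s}E(\lambda+L)^2P_s\,ds .$$
Its norm is at most $(2\beta+t\beta^2/2)\|E\|$. On $[0,t/2]$ we move the derivative onto $\tilde P_{t-s}$ instead and get the same bound. Thus
$$\|JP_t-\tilde P_tJ\|\le\lambda^{-1}(4\beta+t\beta^2)\|E\| .$$

**The bidirectional bound:** Put $E'=\Pi-\tilde J\tilde\Pi J$. Then $E=JE'$, and
$$P_t-\tilde J\tilde P_tJ=(I-\tilde JJ)E'(I+L/\lambda)P_t+\tilde J(JP_t-\tilde P_tJ).$$
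This has norm at most $\lambda^{-1}(6\beta+t\beta^2)\|E'\|$. As $t\beta\ge6$, the constants in both settings are at most $2t\beta^2/\lambda=C_{\lambda,t}$.

The first inequality in (1) follows by averaging over an exponential time. The second follows by choosing $\lambda=184N/t$.

**Optimality:** Take the directed $N$-cycle with unit rates, $J=I$ and $\tilde L=e^\varepsilon L$. Since $\tilde\Pi_\lambda=\Pi_{\lambda e^{-\varepsilon}}$ and $\|\lambda\,\partial_\lambda\Pi_\lambda\|\le2$, the resolvents differ by at most $2\varepsilon$. The number $z=1-e^{2\pi i/N}$ is an eigenvalue of $L$. At $t=1/\operatorname{Re}z$,
$$|tze^{-tz}|=\frac1{e\sin(\pi/N)}\ge\frac N{e\pi}.$$
This is a lower bound for both $\Theta(L)$ and $\liminf_{\varepsilon\downarrow0}d(G,\tilde G)/\varepsilon$. $\square$

## F Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* The bound with $\sqrt N$ follows by integrating Theorem 3.2 against $|\hat\psi|$.

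Now let $\kappa=\kappa(\psi)<\infty$. The functions $\chi_j(t)=(1-|\log_2t-j|)_+$, $j\in\mathbb Z$, sum to one and satisfy $\sum_j|t\chi_j'|\le3$ almost everywhere. For $w_j=\chi_j\hat\psi$, we therefore have
$$\sum_j\|w_j\|_1=\|\hat\psi\|_1,\qquad\sum_j\|tw_j'\|_1\le3\kappa\|\hat\psi\|_1 .$$
Put $\lambda_j=\kappa2^{-j}$. From $P_t=(1-\lambda^{-1}\partial_t)P_t\Pi_\lambda$ and integration by parts,
$$\psi(L)=\sum_j\int\big(w_j+w_j'/\lambda_j\big)\,P_t\Pi_{\lambda_j}\,dt .$$
On the support of $w_j$ we have $\kappa/2\le\lambda_jt\le2\kappa$. Hence (7) gives
$$\|\psi(L)-\psi(\tilde L)\|\le16\sqrt\kappa\,\mathcal R\sum_j\Big(\|w_j\|_1+\frac2\kappa\|tw_j'\|_1\Big)\le112\sqrt\kappa\,\|\hat\psi\|_1\,\mathcal R .$$

Finally, $\hat r_k$ is the gamma density with mean 1 and variance $1/k$. It satisfies $t\hat r_k'=(k-1-kt)\hat r_k$. So $\kappa(r_k)\le2+\sqrt k\le3\sqrt k$. $\square$

*Proof of Theorem 4.2.* Let $\delta=\max_i\|\psi_i(L)-\psi_i(\tilde L)\|$. All filter matrices have norm at most one, so induction gives $\|X^j\|\le W^j(\|X\|+jB)$. The errors $e_j=\|X^j-\tilde X^j\|$ satisfy $e_0=0$ and
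$$e_j\le We_{j-1}+\delta W\|X^{j-1}\| .$$
Thus $e_K\le KW^K(\|X\|+KB)\,\delta$. Apply Theorem 4.1. $\square$

## G Proof of Theorem 5.1

The upper bounds follow from Theorems 3.2 and 4.1, together with the fact that two stochastic matrices differ by at most 2. Below, $c>0$ and all implied constants are absolute.

### G.1 A Cycle with One Heavy Node

Let $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Let $k\ge n^2$ and $0\le\delta\le1/(10\sqrt n)$. Consider the cycle $0\to1\to\dots\to n\to0$, with all rates equal to one except $q_{01}=e^\delta/\sqrt n$. Call its Laplacian $L_\delta$. We claim that
$$\|r_k(n^2L_0)-r_k(n^2L_\delta)\|\ge c\sqrt n\,\delta. \tag{9}$$

**An eigenvalue:** The number $-z$ is an eigenvalue of $L_\delta$ when
$$(1+z)^n(1+\sqrt n\,e^{-\delta}z)=1 .$$
Put $z=\zeta/n$. On the disc $|\zeta-2\pi i|\le1$, consider
$$F(\zeta,\delta)=n\log(1+\zeta/n)+\log(1+e^{-\delta}\zeta/\sqrt n)-2\pi i .$$
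There we have
$$F=\zeta-2\pi i+O(n^{-1/2}),\qquad\partial_\zeta F=1+O(n^{-1/2}),\qquad\partial_\delta F=-\frac\zeta{\sqrt n}\big(1+O(n^{-1/2})\big).$$
By Rouché's theorem, $F(\cdot,\delta)$ has a unique zero $\zeta_\delta=2\pi i+O(n^{-1/2})$ in the disc. Implicit differentiation gives
$$\partial_\delta\zeta_\delta=2\pi i\,n^{-1/2}\big(1+O(n^{-1/2})\big).$$
Expanding $F(\zeta_0,0)=0$ gives $(1+n^{-1/2})\zeta_0=2\pi i+O(1/n)$. Hence $\operatorname{Re}\zeta_0=O(1/n)$.

**The filter at this eigenvalue:** Write $r_k(-n\zeta)=e^{h(\zeta)}$, where $h(\zeta)=-k\log(1-n\zeta/k)$, or $h(\zeta)=n\zeta$ if $k=\infty$. Since $k\ge n^2$, we have $h=n\zeta+O(1)$ and $h'=n+O(1)$. Thus $\operatorname{Re}h(\zeta_0)=O(1)$, and
$$h(\zeta_\delta)-h(\zeta_0)=2\pi i\sqrt n\,\delta\,\big(1+O(n^{-1/2})\big).$$
This difference has modulus at most $0.7$. Since $|e^w-1|\ge|w|/2$ for $|w|\le0.7$,
$$|r_k(-n\zeta_0)-r_k(-n\zeta_\delta)|\ge c\sqrt n\,\delta .$$

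**Passing to the matrix norm:** Put $z_\delta=\zeta_\delta/n$. A right eigenvector $v$ of $L_\delta$ and a left eigenvector $l$ of $L_0$ are given by
$$v(j)=(1+z_\delta)^j,\qquad l(j)=(1+z_0)^{-j}\qquad(1\le j\le n),$$
together with $v(0)=(1+z_\delta)^{n+1}$ and $l(0)=\sqrt n$.

Uniformly for $j\le n+1$, we have $(1+z_\delta)^j=e^{2\pi ij/n}(1+O(n^{-1/2}))$. Therefore $l^\top v$ and $\|v\|\sum_j|l(j)|$ both equal $n+O(\sqrt n)$. Claim (9) now follows from
$$l^\top\big(r_k(n^2L_0)-r_k(n^2L_\delta)\big)v=\big(r_k(-n\zeta_0)-r_k(-n\zeta_\delta)\big)\,l^\top v .$$

### G.2 The Amplifier

Suppose the only jump from node $0$ leads to node $1$ and has rate $q$. Replace node $0$ by nodes $g_1,\dots,g_p$, redirect all jumps into $0$ to $g_1$, and write $g_{p+1}=1$. For a large parameter $S$, use the rates
$$g_1\to g_2:\ qS^{p-1},\qquad g_j\to g_{j+1}:\ S^p,\qquad g_j\to g_1:\ S^{p+1}\qquad(2\le j\le p).$$
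Multiplying the $p$ forward rates by $e^\eta$ produces distortion $\eta$ at each of these $p$ nodes.

After this multiplication, a departure from $g_1$ reaches node $1$ before returning to $g_1$ with probability
$$\pi_S=\Big(\frac{e^\eta}{S+e^\eta}\Big)^{p-1}.$$
The total time spent at $g_1$ during one passage is therefore exponential with rate $qS^{p-1}e^\eta\pi_S$. This rate tends to $qe^{p\eta}$ as $S\to\infty$. The expected time spent at the other new nodes is at most $pS^{-p-1}/\pi_S$, which tends to zero.

Identify all $g_j$ with node $0$. The independent holding times then converge in law to those of the original chain with $q$ replaced by $qe^{p\eta}$. That chain almost surely makes finitely many jumps before a given time $t$, and none at $t$. So the laws at time $t$ converge.

By dominated convergence, filter outputs converge at the original nodes (with $g_1$ in place of $0$) for every signal that is constant on $\{g_1,\dots,g_p\}$. This applies both to $\eta$ and to $0$. Hence any lower bound for changing $q$ by the factor $e^{p\eta}$ holds, in the limit, for distortion $\eta$ at $p$ nodes.

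### G.3 Choice of Parameters

Put $n=\lfloor\min\{N/2,\sqrt k\}\rfloor$ and $p=\lceil m/2\rceil$. Unused nodes are left isolated.

If $n\ge n_0$, insert the amplifier into the cycle with Laplacian $n^2L_0$. This uses $n+p\le N$ nodes. Choose
$$\delta=\min\{p\varepsilon,\ 1/(10\sqrt n)\},\qquad\eta=\delta/p\le\varepsilon .$$
Then (9) gives $\omega_k\ge c\min\{1,m\varepsilon\sqrt n\}$, as required.

If $n<n_0$, it suffices to prove $\omega_k\ge c\min\{1,m\varepsilon\}$. Take two nodes with a single jump $0\to1$ of rate $e^\delta$. The $(0,0)$ entry of the filter matrix is $r_k(e^\delta)$, and $|r_k'|\ge e^{-2e}$ on $[1,e]$ for every $k$. Insert the amplifier with $\delta=\min\{p\varepsilon,1\}$ and $\eta=\delta/p$. This uses $p+1\le N$ nodes and gives the bound.

### G.4 Undirected Graphs

Take a path on $n=\min\{m+1,N\}$ nodes with unit weights, and put $\eta=\min\{\varepsilon,1/n\}$. Let $\tilde G$ have node weights $\tilde\mu_j=e^{j\eta}$ and symmetric edge weights $\tilde A_{j,j+1}=e^{(j+1)\eta}$. Its rates are $e^\eta$ to the right and $1$ to the left. So at most $m$ nodes are distorted, each by at most $\varepsilon$.

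As $t\to\infty$, the two chains converge to the uniform law and to the law proportional to $e^{j\eta}$. Consecutive masses of the latter differ by at least $\eta/(en)$. Pairing $j$ with $j+\lceil n/2\rceil$ for $j\le\lfloor n/2\rfloor$ gives
$$d(G,\tilde G)\ge\lfloor n/2\rfloor\lceil n/2\rceil\,\frac\eta{en}\ge c\min\{1,m\varepsilon\}.\qquad\square$$
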